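# ASYMPTOTIC EXPANSION AND EXTRAPOLATION FOR A MULTIPLIER-WEIGHTED BARRIER METHOD ON DEGENERATE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jittorntrum and Osborne proved that their modified barrier method has error of exact order $r$, even without strict complementarity, if the active gradients are independent and a strong second-order condition holds. We consider a convergent run of the method, keep the second-order condition, and weaken independence to the Mangasarian–Fromovitz condition. The error divided by $r$ is shown to converge to the solution of a quadratic program. For infinitely differentiable problems, the iterates have a complete expansion in real powers of $r$, with coefficients polynomial in $\log r$, if and only if this program is strictly complementary. If it is not, the second term has exact order $r/|\log r|$, and no extrapolation formula with fixed weights has order greater than one. In both cases, weights computed from the iterates give extrapolation of arbitrarily high order.

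## 1. Introduction

In [10], Jittorntrum and Osborne studied a sequential method for the mathematical programming problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n. \tag{1.1}$$

Given $u^0>0$, $r_0>0$ and $c>1$, put $r_k=r_0c^{-k}$. The point $x^k$ minimizes

$$M_k(x)=f(x)-r_k\sum_i u_i^{k-1}\log g_i(x), \tag{1.2}$$

and the next weights are $u_i^k=r_ku_i^{k-1}/g_i(x^k)$. With $L(x,u)=f(x)-\sum_iu_ig_i(x)$, this gives

$$\nabla_xL(x^k,u^k)=0,\qquad u_i^kg_i(x^k)=r_ku_i^{k-1},\qquad g_i(x^k)>0. \tag{1.3}$$

We consider any sequence satisfying (1.3) and the following assumptions, *which are in force in Sections 2–4*. Gradients are row vectors, $I=\{i: g_i(x^*)=0\}$ and $a_i=\nabla g_i(x^*)$.

**(A1)** $x^k\to x^*$, the set $I$ is not empty, and the problem functions are $C^2$ near $x^*$.

**(A2)** (Mangasarian–Fromovitz condition.) There is an $h$ with $a_ih>0$ for all $i\in I$.

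**(A3)** For each limit point $\bar u$ of $\{u^k\}$, the matrix $\nabla_x^2L(x^*,\bar u)$ is positive definite on $\{t: a_it=0\text{ whenever }\bar u_i>0\}$.

Condition (A3) is the second-order condition of [10]. That paper also takes the iterates to be convergent, and it requires the $a_i$, $i\in I$, to be linearly independent. Its main theorem is

$$\|x^k-x^*\|\asymp r_k, \tag{1.4}$$

where $\asymp$ means that the ratio of the two sides eventually lies between positive constants. The estimate covers *degenerate* problems, in which an active constraint has zero multiplier. For these the classical logarithmic barrier gives only $r^{1/2}$ [9].

Two questions were left open in [10] for degenerate problems. The first is which of the candidate trajectories the iterates follow. The second is whether extrapolation of higher order is possible. Even first-order extrapolation needs more than (1.4), since it requires $(x^k-x^*)/r_k$ to settle down.

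We know of no published sharpening of (1.4) for degenerate nonlinear problems. Osborne [13] pursued multiplier weights in linear programming. Polyak [14] and Conn, Gould and Toint [3] combined such weights with shifts of the constraints, which gives up feasibility. The classical barrier was analysed under (A2) by Wright and Orban [17] and by Grossmann, Klatte and Kummer [5]. High-order extrapolation along central paths is available for nonlinear programs with strict complementarity [6]. Without it, extrapolation is available after a change of parameter for linear complementarity problems [16] and semidefinite programs [11]. These path arguments do not apply to (1.3), where each point depends on its predecessor.

Our main results are as follows.

(i) There is a nonzero vector $d$, the solution of a quadratic program, such that

$$x^k=x^*+r_kd+o(r_k) \tag{1.5}$$

(Theorem 3.1). The multipliers converge to some $u^*$. If the active gradients are independent and $H=\nabla_x^2L(x^*,u^*)$, the program is

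$$\min\tfrac12y^THy:\qquad a_iy=1\ \ (u_i^*>0),\qquad a_iy\ge c\ \ (i\in I,\ u_i^*=0). \tag{1.6}$$

(ii) For $C^3$ problems, the remainder in (1.5) is $O(r_k^{1+\delta})$ for some $\delta>0$ if the quadratic program is strictly complementary. Otherwise it has exact order $r_k/|\log r_k|$ (Theorem 3.2).

(iii) For $C^\infty$ problems, the first case admits a complete expansion, with exponents in an explicit set, and fixed-weight extrapolation of every order. The second admits no fixed-weight extrapolation of order greater than one (Theorem 4.1).

(iv) For $C^\infty$ problems, in both cases, weights obtained from a linear program give extrapolation of arbitrarily high order (Theorem 4.2). The exponents need not be known.

EXAMPLE 1.1. The following problem is examined in [10, Example 2.1] by formal expansion and by computation:

$$\min x_2:\qquad x_2-x_1^2\ge0,\qquad x_1+\zeta x_2\ge0.$$

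Here (1.6) minimizes $y_1^2$ subject to $y_2=1$ and $y_1+\zeta\ge c$. Thus $d=(\max(c-\zeta,0),1)$. The problem is degenerate for every $\zeta$, but (1.6) fails to be strictly complementary only when $\zeta=c$.

Several of our tools have familiar sources. The entropy distance in Section 3 is standard for entropic proximal methods [7]. Nested max–min programs describe the limit of the exponential penalty path in Cominetti and San Martín [2]. Programs of the type (1.6) give directional derivatives in sensitivity analysis [8]. Extrapolation weights that minimize a regularized error bound appear in [12, 15].

## 2. Properties of the iterates

Put

$$d^k=(x^k-x^*)/r_k,\qquad s_i^k=g_i(x^k)/r_k .$$

We write $O(r_k^\infty)$ for a quantity that is $O(r_k^K)$ for every $K$.

If $i\notin I$, then $u_i^k/u_i^{k-1}\to0$, so $u_i^k=O(r_k^\infty)$, as in [10, Theorem 2.1]. Multiplying the first equation of (1.3) by $h$ now shows that $\{u^k\}$ is bounded. Its limit points are Kuhn–Tucker multipliers at $x^*$. For large $k$, the same equation gives

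$$\sum_{i\in I}u_i^ka_i^T-\nabla f(x^*)^T=H_k(x^k-x^*)+O(r_k^\infty), \tag{2.1}$$

where

$$H_k=\int_0^1\nabla_x^2L\big(x^*+\theta(x^k-x^*),u^k\big)\,d\theta .$$

LEMMA 2.1. *The sequence $\{d^k\}$ is bounded. Consequently*

$$u_i^{k-1}=s_i^ku_i^k,\qquad s_i^k=a_id^k+O(r_k),\qquad i\in I. \tag{2.2}$$

PROOF. Let $e_k=\|x^k-x^*\|$, and suppose that $e_k/r_k$ is unbounded. Along the indices at which this ratio attains a new maximum, $e_k/r_k\to\infty$ and $e_{k-1}\le ce_k$. Pass to a subsequence of these on which $(x^k-x^*)/e_k\to t$ and $u^k\to\bar u$.

For $i\in I$ we have $g_i(x^k)/e_k\to a_it\ge0$. Hence $s_i^k\to\infty$ on $J=\{i\in I:a_it>0\}$. Subtract (2.1) from the same equation at $k-1$, and multiply by $t^T$. This gives

$$\sum_{i\in J}u_i^k(s_i^k-1)\,a_it=O(e_k).$$

All terms are eventually positive, so $u_i^k=o(e_k)$ and $\bar u_i=0$ for $i\in J$. Thus the unit vector $t$ lies in the subspace in (A3), and $\nabla f(x^*)t=\sum_i\bar u_ia_it=0$. Multiplying (2.1) by $t^T/e_k$ and passing to the limit gives $t^T\nabla_x^2L(x^*,\bar u)t=0$, a contradiction. ∎

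REMARK 2.1. Sequences satisfying (A1)–(A3) exist at any Kuhn–Tucker point of a $C^2$ problem where $I\neq\emptyset$, (A2) holds, and the condition in (A3) holds for every multiplier. Such a point is a strict local minimizer. Choose a closed ball about it in which it is the only minimizer, $\nabla g_ih>0$ for $i\in I$, and $g_i>0$ for $i\notin I$.

For $w>0$, the function $f-\sum w_i\log g_i$ attains its minimum on the strictly feasible part of the ball. Comparison with the points $x^*+\theta h$ shows that the minimizers tend to $x^*$ as $w\to0$. So there are $\epsilon,C>0$ such that, for $\|w\|\le\epsilon$, they are stationary points and the vector $(w_i/g_i)$ has norm at most $C$. The bound again follows on multiplying by $h$. If $r_1\max(C,\|u^0\|)\le\epsilon$, induction gives a sequence satisfying (1.3) with $r_ku^{k-1}\to0$, and hence $x^k\to x^*$.

We next construct the affine subspace that $d^k$ approaches. For an affine subspace $E$, let $T(E)$ be the parallel linear subspace. Let $N(E)$ be the set of $i\in I$ for which $a_i$ does not vanish identically on $T(E)$. Put $E_{-1}=\mathbb R^n$, so that $N(E_{-1})=I$.

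Let $E_0$ be the affine hull of the solution set of

$$\min\nabla f(x^*)y:\qquad a_iy\ge1,\quad i\in I. \tag{2.3}$$

This program is feasible by (A2), and its dual is feasible because multipliers exist.

Suppose that $l\ge1$ and $E_{l-1}$ has been defined. If some $y\in E_{l-1}$ satisfies $a_iy\ge c$ for all $i\in N(E_{l-1})$, stop. Otherwise let $E_l$ be the affine hull of the optimal vectors $y$ in

$$\max\lambda:\qquad y\in E_{l-1},\qquad a_iy\ge\lambda,\quad i\in N(E_{l-1}). \tag{2.4}$$

Write $\lambda_l$ for the optimal value, and put $\lambda_0=1$. A solution of the preceding program is feasible in (2.4) with $\lambda=\lambda_{l-1}$. Therefore $1\le\lambda_l<c$.

By the Goldman–Tucker theorem [4], a solvable linear program has primal and dual solutions for which every active inequality has a positive multiplier. For the program defining $E_l$, this gives $y\in E_l$ and a vector $\bar w\ge0$, indexed by $N(E_{l-1})$ and with support $B$, such that

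$$a_iy=\lambda_l\ \ (i\in B),\qquad a_iy>\lambda_l\ \ (i\in N(E_{l-1})\setminus B). \tag{2.5}$$

It follows that $E_l=\{y'\in E_{l-1}:a_iy'=\lambda_l,\ i\in B\}$.

For $l=0$, dual feasibility reads $\sum\bar w_ia_i=\nabla f(x^*)$, so $\nabla f(x^*)$ vanishes on $T(E_0)$. For $l\ge1$, it says that $\sum\bar w_i=1$ and that $\sum\bar w_ia_i$ vanishes on $T(E_{l-1})$. In this case $B\ne\emptyset$, so the dimension drops. The construction therefore stops.

DEFINITION. *The last subspace constructed is denoted by $E$, and $T=T(E)$, $N=N(E)$.*

## 3. Determination of the leading term

We write $\varepsilon_k$ for any scalar or vector sequence that is $O(\theta^k)$ for some $\theta\in(0,1)$. It may change from one occurrence to the next. Three elementary facts will be used.

**(F1)** If $0\le p_k\le\theta p_{k-1}+\varepsilon_k$ for large $k$, with $\theta<1$, then $p_k=\varepsilon_k$.

**(F2)** If $p_k,q_k\ge0$ and $p_k+q_k\le p_{k-1}+\varepsilon_k(1+p_k)$, then $p_k$ converges and $\sum q_k<\infty$.

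**(F3)** If $s_i^k=\sigma+\varepsilon_k$ with $\sigma>0$, then $\sigma^ku_i^k=u_i^0\prod_{j\le k}(\sigma/s_i^j)$ has a positive limit, approached with error $\varepsilon_k$.

For fixed $\bar w\ge0$ and for $w>0$, define

$$D(\bar w,w)=\sum_i\{\bar w_i\log(\bar w_i/w_i)-\bar w_i+w_i\}\ge0,$$

with $0\log0=0$. We have $\|w\|=O(1+D)$, and a bound on $D$ keeps $w_i$ away from zero whenever $\bar w_i>0$. Let $\omega(s)=s-1-\log s\ge0$. If $w_i^{k-1}=w_i^ks_i^k/\lambda$, substitution gives

$$D(\bar w,w^k)-D(\bar w,w^{k-1})=-\frac1\lambda\sum_i(w_i^k-\bar w_i)(s_i^k-\lambda)-\sum_i\bar w_i\,\omega(s_i^k/\lambda). \tag{3.1}$$

LEMMA 3.1. *We have $\operatorname{dist}(d^k,E)=\varepsilon_k$. Moreover $u^k=u^*+\varepsilon_k$ for a multiplier $u^*$, and $T(E_0)=\{t:a_it=0\text{ whenever }u_i^*>0\}$.*

PROOF. Assume that $\operatorname{dist}(d^k,E_{l-1})=\varepsilon_k$, which is trivial for $l=0$. We prove the same for $E_l$.

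Write $\lambda=\lambda_l$, $T'=T(E_{l-1})$ and $N'=N(E_{l-1})$. Take $y,\bar w,B$ from (2.5), and put $w_i^k=\lambda^ku_i^k$ for $i\in N'$. Since $\lambda<c$, equation (2.1) and dual feasibility give

$$\sum_{i\in N'}(w_i^k-\bar w_i)a_it=O(\lambda^kr_k)=\varepsilon_k, \tag{3.2}$$

uniformly for $t$ in bounded subsets of $T'$. Also $d^k=y+t^k+\varepsilon_k$ with $t^k\in T'$ bounded, so

$$s_i^k-\lambda=(a_iy-\lambda)+a_it^k+\varepsilon_k. \tag{3.3}$$

Insert (3.3) in (3.1). Using (3.2) and $\bar w_i(a_iy-\lambda)=0$, we find that $D_k=D(\bar w,w^k)$ satisfies

$$D_k+\sum_{i\in B}\bar w_i\,\omega(s_i^k/\lambda)\le D_{k-1}+\varepsilon_k(1+D_k).$$

By (F2), $w^k$ is bounded. Also, for $i\in B$, $w_i^k$ is bounded away from zero and $s_i^k\to\lambda$.

Thus $a_it^k\to0$ on $B$, and the orthogonal projection $\tilde t^k$ of $t^k$ on $T(E_l)$ satisfies $\tilde t^k-t^k\to0$. Let $\pi_k=\sum_{N'\setminus B}w_i^k$. By (2.5), and by (3.2) with $t=\tilde t^k$, there is a $\lambda'>\lambda$ such that, for large $k$,

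$$\lambda\pi_{k-1}=\sum_{N'\setminus B}w_i^k\big(a_iy+a_i\tilde t^k+o(1)\big)\ge\lambda'\pi_k-\varepsilon_k .$$

Hence $\pi_k=\varepsilon_k$ by (F1).

Now subtract (3.2) from the same relation at $k-1$, taking $t=t^k$ in both. The terms outside $B$ are $\varepsilon_k$. On $B$ we have $w_i^{k-1}-w_i^k=w_i^k(a_it^k+\varepsilon_k)/\lambda$. Therefore

$$\sum_{i\in B}w_i^k(a_it^k)^2=\varepsilon_k .$$

So $a_it^k=\varepsilon_k$ on $B$, and $\operatorname{dist}(d^k,E_l)=\varepsilon_k$. This completes the induction.

For $l=0$ we have shown that $u_i^k=\varepsilon_k$ outside $B$ and $s_i^k=1+\varepsilon_k$ on $B$. By (F3), $u^k=u^*+\varepsilon_k$, where $u^*$ has support $B$. ∎

By (A3), the matrix $H=\nabla_x^2L(x^*,u^*)$ is positive definite on $T\subset T(E_0)$. The stopping rule ensures that the program

$$\min\tfrac12y^THy:\qquad y\in E,\qquad a_iy\ge c,\quad i\in N, \tag{3.4}$$

is feasible. It has a unique solution $d$. Its multipliers are the vectors $\bar v\ge0$ with

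$$t^THd=\sum_{i\in N}\bar v_ia_it\quad(t\in T),\qquad\bar v_i(a_id-c)=0\quad(i\in N), \tag{3.5}$$

and at least one exists. If the active gradients are independent, then $E=E_0$ and (3.4) is (1.6). In general $u^*$, and hence $H$, may depend on the run.

DEFINITION. *Program (3.4) is* strictly complementary *if it has a multiplier with $\bar v_i>0$ for every $i\in N$ such that $a_id=c$.*

THEOREM 3.1. *Under* (A1)–(A3), *$x^k=x^*+r_kd+o(r_k)$. Moreover $a_id\ge1$ for all $i\in I$, so $d\neq0$.*

PROOF. Give $T$ the inner product $\langle t,t'\rangle=t^THt'$, with norm $|\cdot|$. For $i\in N$, define $\alpha_i\in T$ by $\langle\alpha_i,t\rangle=a_it$, and put $b_i=a_id-c\ge0$ and $v_i^k=u_i^k/r_k$. Unmarked sums are over $N$.

By Lemma 3.1, $d^k=d+t^k+\varepsilon_k$ with $t^k\in T$ bounded. Hence

$$v_i^{k-1}=v_i^ks_i^k/c,\qquad s_i^k-c=b_i+\langle\alpha_i,t^k\rangle+\varepsilon_k. \tag{3.6}$$

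Fix a multiplier $\bar v$, and put $\bar\tau=\sum\bar v_i\alpha_i$, which does not depend on this choice. Equations (2.1) and (3.5) give

$$\tau^k:=\sum v_i^k\alpha_i-\bar\tau=t^k+O(\|H_k-H\|)+\varepsilon_k=t^k+o(1). \tag{3.7}$$

It suffices to show that

$$\Phi_k=\tfrac12|\tau^k|^2+\sum b_iv_i^k$$

tends to zero.

Let $D_k=D(\bar v,v^k)$. From (3.1), (3.6) and the inequality $2\langle\tau,t\rangle\ge|\tau|^2-|\tau-t|^2$, we obtain

$$cD_k+\Phi_k\le cD_{k-1}+\tfrac12|\tau^k-t^k|^2+\varepsilon_k(1+D_k). \tag{3.8}$$

It follows that $D_k=O(k)$, and so $v^k=O(k)$. Summing (3.8) then gives $\sum_{j\le k}\Phi_j=o(k)$. Thus $\liminf\Phi_k=0$.

Since $\Phi_k$ is a convex function of $v^k$,

$$\begin{aligned}\Phi_{k-1}-\Phi_k&\ge\sum(v_i^{k-1}-v_i^k)(b_i+\langle\alpha_i,\tau^k\rangle)\\&=\frac1c\sum v_i^k(s_i^k-c)^2+\langle\tau^{k-1}-\tau^k,\tau^k-t^k\rangle+\varepsilon_k\\&=\frac1c\sum v_i^k(s_i^k-c)^2+o(1).\end{aligned} \tag{3.9}$$

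Suppose that $0<\varphi<\limsup\Phi_k$. Then $\Phi_{k-1}\le\varphi<\Phi_k$ for infinitely many $k$. Along these indices, (3.9) gives $\Phi_k\to\varphi$ and $\sum v_i^k(s_i^k-c)^2\to0$.

Pass to a subsequence on which $t^k\to t$, and let $J=\{i\in N:b_i+\langle\alpha_i,t\rangle=0\}$. Then $v_i^k\to0$ outside $J$. Consequently

$$\sum_{i\in J}v_i^k\alpha_i\to t+\bar\tau,\qquad\varphi=\tfrac12|t|^2-\langle t+\bar\tau,t\rangle .$$

The conditions $t+\bar\tau\in\operatorname{span}\{\alpha_i:i\in J\}$ and $\langle\alpha_i,t\rangle=-b_i$, $i\in J$, determine $t$ from $J$. So only finitely many values of $\varphi$ are possible, although $\varphi$ was arbitrary in an interval. This contradiction proves that $\Phi_k\to0$.

Finally, $u_i^{k-1}/u_i^k\to a_id$ for $i\in I$. Since $u_i^k$ is positive and bounded, $a_id\ge1$. ∎

REMARK 3.1. The theorem justifies first-order extrapolation, since $(cx^k-x^{k-1})/(c-1)=x^*+o(r_k)$.

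It also selects between the two tangents found in [10, Section 2] for independent gradients and one degenerate constraint $g_m$. Let $d^\circ$ solve (1.6) with that constraint deleted. If $a_md^\circ\ge c$, then $d=d^\circ$. Otherwise $d$ is the tangent with $a_md=c$.

THEOREM 3.2. *Assume in addition that the problem functions are $C^3$. Then $(u_i^k/r_k)_{i\in N}$ converges to a multiplier $v^*$ of* (3.4), *and the following alternative holds.*

(a) *If* (3.4) *is strictly complementary, then $x^k-x^*-r_kd=O(r_k^{1+\delta})$ for some $\delta>0$.*

(b) *Otherwise $\|x^k-x^*-r_kd\|\asymp r_k/|\log r_k|$.*

PROOF. Now $H_k-H=\varepsilon_k$, so $\tau^k-t^k=\varepsilon_k$. By (3.8) and (F2), $D(\bar v,v^k)$ converges for every multiplier $\bar v$. Hence $v^k$ has a limit point $v^*$, which is a multiplier because $\Phi_k\to0$. The sequence $D(v^*,v^k)$ tends to zero along a subsequence, and therefore tends to zero. Thus $v^k\to v^*$. Since each $D(\bar v,v^k)$ is bounded, the support of $v^*$ contains that of every multiplier.

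Put

$$N_+=\{i\in N:v_i^*>0\},\qquad N_0=\{i\in N:v_i^*=b_i=0\},\qquad\pi_k=\sum_{N_0}v_i^k .$$

Case (a) is the case $N_0=\emptyset$. If $b_i>0$, then $v_i^k=\varepsilon_k$ by (3.6).

Let $V=\operatorname{span}\{\alpha_i:i\in N_+\}$, and write $\tau^k=\tau_1^k+\tau_2^k$ with $\tau_1^k\in V$ and $\tau_2^k\perp V$. If $\alpha_i'$ is the component of $\alpha_i$ orthogonal to $V$, then

$$\tau_2^k=\sum_{N_0}v_i^k\alpha_i'+\varepsilon_k. \tag{3.10}$$

By (3.6),

$$c(\tau^{k-1}-\tau^k)=\sum_{N_+}v_i^k\langle\alpha_i,\tau_1^k\rangle\alpha_i+O(\pi_k|\tau^k|)+\varepsilon_k .$$

Take the inner product with $\tau_1^k$. The forms $\sum_{N_+}v_i^k\langle\alpha_i,\cdot\rangle^2$ are uniformly positive definite on $V$, and $\pi_k\to0$. So there is a $\kappa>0$ such that, for large $k$,

$$(1+\kappa)|\tau_1^k|\le|\tau_1^{k-1}|+O(\pi_k^2)+\varepsilon_k. \tag{3.11}$$

If $N_0=\emptyset$, then (3.10), (3.11) and (F1) give $\tau^k=\varepsilon_k$. Hence $d^k-d=\varepsilon_k$, which is (a).

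Let $N_0\ne\emptyset$. Then $\pi_{k-1}/\pi_k\to1$, so every sequence $\varepsilon_k$ is $o(\pi_k^3)$. Dividing (3.11) by $\pi_k^2$ shows that $|\tau_1^k|=O(\pi_k^2)$.

No nontrivial nonnegative combination of the $\alpha_i'$, $i\in N_0$, vanishes. If one did, we could add a small multiple of its coefficients to $v^*$ and adjust the components in $N_+$, obtaining a multiplier with larger support. Thus (3.10) gives $|\tau_2^k|\asymp\pi_k$, and

$$c(\pi_{k-1}-\pi_k)=\sum_{N_0}v_i^k\langle\alpha_i,\tau^k\rangle+\varepsilon_k=|\tau_2^k|^2+O(\pi_k^3)\asymp\pi_k^2 .$$

It follows that $1/\pi_k-1/\pi_{k-1}\asymp1$. Therefore $\|d^k-d\|\asymp\pi_k\asymp1/k\asymp1/|\log r_k|$. ∎

## 4. Expansion and extrapolation

In this section the problem functions are $C^\infty$ near $x^*$. We first rescale the iteration so that it becomes regular at its limit. For $i\in I$, put

$$\sigma_i=a_id,\qquad\beta_i=\log_c\min(\sigma_i,c)\in[0,1],\qquad w_i^k=u_i^k/r_k^{\beta_i}.$$

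If $i\notin N$, then $s_i^k=\sigma_i+\varepsilon_k$ by Lemma 3.1, and (F3) applies. If $i\in N$, then $\sigma_i\ge c$ and $w_i^k=v_i^k$. Hence $w^k$ has a limit $w^*$, with

$$w_i^*>0\ \text{ if }\sigma_i<c,\qquad w_i^*=0\ \text{ if }\sigma_i>c. \tag{4.1}$$

Also $u_i^*>0$ exactly when $\beta_i=0$.

Let $0=\theta_0<\dots<\theta_q=1$ be the distinct numbers among $0$, $1$ and the $\beta_i$. Define

$$T_l=\{t:a_it=0\text{ whenever }\beta_i<\theta_l\}\quad(0\le l\le q),\qquad T_{q+1}=\{0\}.$$

Then $T_0=\mathbb R^n$, and $H$ is positive definite on $T_q$. Let $\eta_j\ge0$ be the eigenvalues of the form $\sum_{\sigma_i=c}w_i^*(a_it)^2$ relative to $t^THt$ on $T_q$.

DEFINITION. *The set $\Sigma\subset[1,\infty)$ consists of the numbers*

$$1,\qquad c^{\theta_l-\theta_{l-1}}\ \ (1\le l\le q),\qquad\sigma_i/c\ \ (\sigma_i>c),\qquad1+\eta_j/c .$$

*The* exponent set *$\mathcal S$ consists of all nonempty finite sums, with repetition allowed, of the numbers $\log_c\mu$, $\mu\in\Sigma\setminus\{1\}$.*

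Put $\rho_l^k=r_k^{\theta_l-\theta_{l-1}}$ for $1\le l\le q$, and $z^k=(\rho^k,w^k,d^k)$. Then $z^k\to z^*=(0,w^*,d)$.

LEMMA 4.1. *For each $K\ge1$ there are polynomials $S_i$, $i\in I$, and a real analytic map $F$ near $z^*$, with $F(z^*)=z^*$, such that*

$$s_i^k=S_i(z^k)+O(r_k^K),\qquad z^k=F(z^{k-1})+O(r_k^K).$$

*Every nonzero eigenvalue of $F'(z^*)$ has the form $1/\mu$ with $\mu\in\Sigma$.*

PROOF. Use the variables $z=(\rho,w,y)$. Regard $r=\rho_1\cdots\rho_q$, and more generally $r^{\theta_j-\theta_l}$ for $j\ge l$, as monomials in $\rho$. Taylor's theorem gives polynomials $S_i$ and $G$ with $s_i^k=S_i(z^k)+O(r_k^K)$ and $H_k=G(z^k)+O(r_k^K)$. At $\rho=0$ they reduce to

$$S_i=a_iy,\qquad G=\nabla^2f(x^*)-\sum_{\beta_i=0}w_i\nabla^2g_i(x^*).$$

Let $P_l$ be the Euclidean orthogonal projector on $T_l\cap T_{l+1}^\perp$, and set

$$\Gamma(z)=\sum_{l=0}^qP_l\Big\{\sum_{\beta_i\ge\theta_l}r^{\beta_i-\theta_l}(w_i-u_i^*)a_i^T-r^{1-\theta_l}G(z)y\Big\}.$$

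We have $u_i^k-u_i^*=r_k^{\beta_i}(w_i^k-u_i^*)$, and $P_la_i^T=0$ when $\beta_i<\theta_l$. Multiplying (2.1) by $\sum_lr_k^{-\theta_l}P_l$ therefore gives $\Gamma(z^k)=O(r_k^K)$.

Define a polynomial map and a linear map by

$$\mathcal E(z)=\big(\rho,\ (w_iS_i(z)),\ \Gamma(z)\big),\qquad\mathcal Bz=\big((c^{\theta_{l-1}-\theta_l}\rho_l),\ (c^{\beta_i}w_i),\ 0\big).$$

By (2.2), $\mathcal E(z^k)=\mathcal Bz^{k-1}+O(r_k^K)$. In the limit, $\mathcal E(z^*)=\mathcal Bz^*$.

We claim that $\mathcal E'(z^*)-\mu\mathcal B$ is nonsingular for every complex $\mu\notin\Sigma$. The case $\mu=0$ then allows us to take $F=\mathcal E^{-1}\circ\mathcal B$, and the other cases give the assertion about eigenvalues.

Let $(\dot\rho,\dot w,\dot y)$ be a complex null vector, and complexify the spaces $T_l$. The first block of equations gives $\dot\rho=0$. The second gives

$$(\sigma_i-\mu c^{\beta_i})\dot w_i+w_i^*a_i\dot y=0 .$$

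Thus $\dot w_i=0$ if $\sigma_i>c$, and

$$\dot w_i=\frac{w_i^*\,a_i\dot y}{(\mu-1)\sigma_i}\qquad\text{if }\sigma_i\le c. \tag{4.2}$$

Suppose that $l<q$ and $\dot y\in T_l$, as is true for $l=0$. The third block gives $P_l\sum_{\beta_i=\theta_l}\dot w_ia_i^T=0$. For these indices, $a_iP_l\dot y=a_i\dot y$. Multiplying by the conjugate transpose of $\dot y$ and using (4.2), we get

$$\sum_{\beta_i=\theta_l}w_i^*|a_i\dot y|^2=0 .$$

By (4.1), $\dot y\in T_{l+1}$, and $\dot w_i=0$ when $\beta_i=\theta_l$.

By induction, $\dot y\in T_q$ and $\dot w_i=0$ whenever $\beta_i<1$. The remaining equation is

$$P_q\sum_{\sigma_i=c}w_i^*a_i^Ta_i\dot y=c(\mu-1)P_qH\dot y .$$

Since $c(\mu-1)$ is none of the $\eta_j$, we have $\dot y=0$, and then $\dot w=0$. ∎

THEOREM 4.1. *For $C^\infty$ problems satisfying* (A1)–(A3), *the following statements are equivalent.*

(a) *Program* (3.4) *is strictly complementary.*

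(b) *There are vector polynomials $p_\nu$, $\nu\in\mathcal S$, such that, for every $K>0$,*

$$x^k=x^*+r_kd+\sum_{\nu\in\mathcal S,\ \nu\le K}r_k^{1+\nu}p_\nu(\log r_k)+O(r_k^{1+K}). \tag{4.3}$$

(c) *For every $K>1$ there are constants $\gamma_0,\dots,\gamma_\ell$, with sum $1$, such that $\sum_j\gamma_jx^{k-j}=x^*+O(r_k^K)$.*

(d) *Such constants exist for some $K>1$.*

PROOF. (a) ⇒ (b). By Theorem 3.2 and (F3), $\Delta^k=z^k-z^*$ is $O(r_k^\delta)$ for some $\delta$ with $0<\delta<\min\mathcal S$. Call a finite sum of terms $r_k^\nu p(k)$, with $\nu\in\mathcal S$ and $p$ a polynomial, a *power sum*. Power sums are $O(r_k^\delta)$, and they are closed under addition, multiplication and shifts of $k$.

Suppose that $\Delta^k=Z^k+O(r_k^a)$ for a power sum $Z^k$. This holds initially with $Z^k=0$ and $a=\delta$. Apply Lemma 4.1 with $K\ge a+\delta$, and write

$$F(z^*+\Delta)=z^*+W\Delta+Q(\Delta),\qquad W=F'(z^*).$$

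Since $Q'(\Delta)=O(\|\Delta\|)$, we have $Q(\Delta^k)=Q(Z^k)+O(r_k^{a+\delta})$. Taylor expansion of $Q(Z^k)$ gives

$$\Delta^{k+1}-W\Delta^k=\text{a power sum}+O(r_k^{a+\delta}).$$

The first forcing term has a particular solution that is a power sum, by undetermined coefficients. The second has a particular solution that is $O(r_k^{a+\delta/2})$. To obtain it, sum forwards on the spectral subspace of $W$ for eigenvalues at most $c^{-a-\delta}$, and backwards from infinity on the complementary spectral subspace.

What remains solves the homogeneous recurrence. For large $k$ it is a sum of terms $\mu^{-k}p(k)$ with $\mu\in\Sigma$. It tends to zero, so the term with $\mu=1$ is absent, and it is a power sum.

We have therefore replaced $a$ by $a+\delta/2$, and can reach any order. Two power sums that differ by $O(r_k^a)$ have the same terms with $\nu<a$, so the successive approximations are consistent. Since $x^k=x^*+r_kd^k$ and $k$ is affine in $\log r_k$, (4.3) follows.

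(b) ⇒ (c). Choose the polynomial $\sum\gamma_jX^j$ to equal $1$ at $X=1$ and to vanish to sufficiently high order at $c$ and at each $c^{1+\nu}$ with $\nu\in\mathcal S$, $\nu\le K$. The formula then annihilates the displayed terms of (4.3) other than $x^*$.

(c) ⇒ (d) is immediate.

(d) ⇒ (a). We have $\sum\gamma_jc^jd^{k-j}=\varepsilon_k$. Subtracting the limit of this relation gives

$$\sum_j\gamma_jc^j(d^{k-j}-d)=\varepsilon_k .$$

If a complex sequence $y_k\to0$ satisfies $y_k-\zeta y_{k-1}=\varepsilon_k$, then $y_k=\varepsilon_k$. This follows by summing forwards when $|\zeta|<1$, and backwards otherwise. Factor the nonzero difference operator above and apply this observation to each factor. We obtain $d^k-d=\varepsilon_k$, which excludes case (b) of Theorem 3.2. ∎

To remove the restriction (a), we let the weights depend on $k$. Put $\xi^j=(x^j,(u_i^j)_{i\in I})$. Fix an integer $p\ge1$, and let $\Pi_p$ be the set of monomials of degree less than $p$ in the components of $\xi$, including the constant $1$. Choose $\gamma_1,\dots,\gamma_k$, with sum $1$, to minimize

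$$\Theta_k(\gamma)=\sum_{\psi\in\Pi_p}\sum_{i\in I}\Big|\sum_{j=1}^k\gamma_j\,\psi(\xi^j-\xi^k)\,g_i(x^j)\Big|+\sum_{j=1}^k|\gamma_j|\,r_j\big(r_j+\|\xi^j-\xi^k\|\big)^p, \tag{4.4}$$

and set $\hat x^k=\sum_j\gamma_jx^j$.

This minimization is a solvable linear program. Its data come from quantities already computed, since Lemma 2.1 gives $I=\{i:g_i(x^k)\le r_k^{1/2}\}$ for large $k$. The next lemma will provide bounded weights that make (4.4) small.

LEMMA 4.2. *Let $F$ be real analytic near a fixed point $z^*$, with all eigenvalues of $F'(z^*)$ in $[0,1]$. Let $\Psi$ be a vector of real analytic functions near $z^*$, and let $c>1$. Then there are real analytic functions $\phi_0,\dots,\phi_\ell$ such that, near $z^*$,*

$$\sum_j\phi_j=1,\qquad\sum_j\phi_j\,c^{-j}\,\Psi\circ F^j=0,$$

*where $F^j$ is the $j$th iterate of $F$.*

PROOF. Let $\mathcal O$ be the Noetherian ring of real analytic germs at $z^*$, and $\mathfrak m$ the ideal of germs vanishing there. Put $U\phi=\phi\circ F$. If $\Psi$ has $e$ components, let $\mathcal M\subset\mathcal O^e$ be the submodule generated by all the $U^j\Psi$, $j\ge0$.

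The Artin–Rees lemma [1, Corollary 10.10] gives a $b_0$ such that $\mathcal M\cap\mathfrak m^b\mathcal O^e=\mathfrak m^{b-b_0}(\mathcal M\cap\mathfrak m^{b_0}\mathcal O^e)$ for all $b\ge b_0$. With $b=b_0+1$, we have

$$\mathcal M\cap\mathfrak m^b\mathcal O^e\subset\mathfrak m\mathcal M. \tag{4.5}$$

Let $\chi(X)=\sum\chi_jX^j$ be the characteristic polynomial of $U$ on the finite-dimensional space $\mathcal O/\mathfrak m^b$. On $\mathfrak m^j/\mathfrak m^{j+1}$, the eigenvalues of $U$ are products of $j$ eigenvalues of $F'(z^*)$. All roots of $\chi$ therefore lie in $[0,1]$, and $\chi(c)\ne0$.

By the Cayley–Hamilton theorem and (4.5), $\chi(U)\Psi\in\mathfrak m\mathcal M$. So there is a finite relation

$$\sum_j(\chi_j-h_j)U^j\Psi=0,\qquad h_j\in\mathfrak m .$$

The sum of the germs $c^j(\chi_j-h_j)$ has the value $\chi(c)\neq0$ at $z^*$. Dividing each of them by this sum gives the $\phi_j$. ∎

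THEOREM 4.2. *Let the problem be $C^\infty$ and satisfy* (A1)–(A3). *Choose $\delta\in(0,1]$ with $u^k-u^*=O(r_k^\delta)$. Then, for every integer $p\ge1$, whether or not* (3.4) *is strictly complementary,*

$$\hat x^k=x^*+O(r_k^{1+p\delta}).$$

*Such a $\delta$ always exists, and $\delta=1$ is admissible if the active gradients are independent.*

PROOF. The statements about $\delta$ follow from Lemma 3.1, and from (2.1) with Lemma 2.1.

We first show that (4.4) bounds the error. Let $g_I$ be the vector of active constraints, $A=\nabla g_I(x^*)$, and $P$ the orthogonal projector on $\ker A$. For $\xi=(x,u)$, with the multipliers outside $I$ set to zero, let $\bar H(\xi)$ and $\bar A(\xi)$ be the averages of $\nabla_x^2L(\cdot,u)$ and $\nabla g_I$ over the segment from $x^*$ to $x$. By (2.1) and the definition of $\bar A$,

$$P\bar H(\xi^j)(x^j-x^*)=O(r_j^\infty),\qquad\bar A(\xi^j)(x^j-x^*)=g_I(x^j).$$

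The matrix $PH+A^TA$ is nonsingular. Indeed, its two terms have orthogonal ranges, so a null vector $t$ satisfies $At=0$ and $t^THt=0$, whence $t=0$. Thus $Y=(P\bar H+A^T\bar A)^{-1}A^T$ is smooth near $\lim\xi^j$, and

$$x^j-x^*=Y(\xi^j)g_I(x^j)+O(r_j^\infty).$$

Let $Y_k$ be the Taylor polynomial of $Y$ of degree $p-1$ about $\xi^k$. Its coefficients are bounded for large $k$. Since $g_I(x^j)=O(r_j)$, there is a $C$ such that

$$\|x^j-x^*-Y_k(\xi^j)g_I(x^j)\|\le Cr_j(r_j+\|\xi^j-\xi^k\|)^p$$

for all large $j$ and $k$. Enlarging $C$ covers the finitely many remaining $j$. Forming the combination with any weights $\gamma_j$ of sum $1$, we obtain

$$\Big\|\sum_j\gamma_jx^j-x^*\Big\|\le C'\,\Theta_k(\gamma) \tag{4.6}$$

for large $k$, with $C'$ independent of $k$ and $\gamma$.

It remains to exhibit weights with $\Theta_k=O(r_k^{1+p\delta})$. Take $F$ and $S_i$ from Lemma 4.1 with $K=p$. We have $\xi^j=\xi(z^j)$, where $\xi(z)=(x^*+ry,(r^{\beta_i}w_i))$ is polynomial in $z$. Apply Lemma 4.2 to the vector $\Psi$ with components $\psi(\xi(z))S_i(z)$, for $\psi\in\Pi_p$ and $i\in I$. Put

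$$\gamma_{k-\ell+j}=\phi_j(z^{k-\ell}),\qquad0\le j\le\ell,$$

and let the other weights be zero. For large $k$ these weights are bounded and have sum $1$.

Since $\ell$ is fixed, $z^{k-\ell+j}=F^j(z^{k-\ell})+O(r_k^p)$ for $0\le j\le\ell$. Also $r_{k-\ell+j}=c^{-j}r_{k-\ell}$. The identity in Lemma 4.2 therefore gives

$$\sum_j\gamma_j\,\psi(\xi^j)\,g_i(x^j)=O(r_k^{p+1}),\qquad\psi\in\Pi_p,\quad i\in I.$$

Each polynomial $\psi(\cdot-\xi^k)$ is a combination of members of $\Pi_p$ with bounded coefficients. So the first part of (4.4) is $O(r_k^{p+1})$.

For $k-\ell\le j\le k$ we have $r_j=O(r_k)$ and $\xi^j-\xi^k=O(r_k^\delta)$. So the second part is $O(r_k^{1+p\delta})$. The minimizing weights do at least as well, and (4.6) completes the proof. ∎

REMARK 4.1. These are asymptotic statements for exact solutions of (1.3). We make no claim about the size of the constants or the effect of rounding errors.

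## 5. Examples

EXAMPLE 5.1. In Example 1.1 we have $q=1$.

If $\zeta<c$, then $v_2^*=2(c-\zeta)$ and $\eta_1=c-\zeta$, so $\mathcal S$ is generated by $1$ and $\log_c(2-\zeta/c)$. For $\zeta=0$ this recovers the exponent $\log2/\log c$ of the closed-form solution in [10, Example 1.1].

If $\zeta>c$, the generators are $1$ and $\log_c(\zeta/c)$. If $\zeta=c$, the remainder in (1.5) has exact order $r_k/|\log r_k|$.

EXAMPLE 5.2. The logarithmic case cannot always be avoided by changing $c$. Consider

$$\min\tfrac12(x_1^2+x_2^2):\qquad x_1\ge0,\qquad x_1+x_2\ge0 .$$

Program (1.6) has solution $d=(c,0)$. Both its constraints are active, and its only multiplier is $(c,0)$. Hence, for every $c>1$, no formula with fixed weights has order greater than one. Theorem 4.2 applies with $\delta=1$.

EXAMPLE 5.3. The active gradients are dependent in

$$\min x_2+\tfrac12x_1^2:\qquad x_2\ge0,\qquad2x_2+x_1\ge0,\qquad4x_2-x_1\ge0 .$$

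Conditions (A2) and (A3) hold at $x^*=0$, and $E_0=\{y:y_2=1\}$.

For $c\le3$ we have $E=E_0$ and $d=(\max(c-2,0),1)$. For $c>3$, one step of (2.4) gives $\lambda_1=3$ and $E=\{(1,1)\}$, so $d=(1,1)$. Program (3.4) is strictly complementary except when $c=2$.

EXAMPLE 5.4. In Theorem 3.1, condition (A3) cannot be weakened to positivity on the cone of critical directions. Consider

$$\min x_1^2+7x_1x_2+x_2^2:\qquad x_1\ge0,\qquad x_2\ge0 .$$

The active gradients at $x^*=0$ are independent. The Hessian is indefinite, but its quadratic form is positive on the nonzero vectors of the critical cone, which is the nonnegative quadrant.

Take $c=2$ and $u^0=r_0(30,15)$. Substitution in (1.3) verifies the solution

$$x^k=r_k(4,1),\quad u^k=r_k(15,30)\qquad(k\text{ odd}),$$

$$x^k=r_k(1,4),\quad u^k=r_k(30,15)\qquad(k\text{ even}).$$

Each $x^k$ is the unique minimizer of $M_k$, because $M_k$ is strictly convex in $(\log x_1,\log x_2)$. Thus (1.4) holds, while $(x^k-x^*)/r_k$ has no limit.
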